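# Reliable Due Dates Cost a Constant Factor When Arrivals Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract** Jobs arrive over time at one preemptive machine. On seeing a job's size and weight, the scheduler must quote a due date, and it may never miss one. The objective is the total weighted quoted lead time. Against an adversary, the competitive ratio is known to be $\Omega(\log k)$ at every constant speed, where $k$ is the ratio between the largest and smallest job densities. We show that this loss disappears for independent arrivals, in two settings.

For the M/G/1 queue we give one deterministic algorithm whose long-run cost is almost surely within a universal constant of the offline optimum. It uses no extra speed and is told nothing about the input distribution. The constant is the same for every load below 1 and every joint distribution of sizes and weights whose product has finite mean. If the distribution is known and satisfies a light-tail condition, a variant has ratio tending to 1 in heavy traffic.

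For independent jobs with arbitrary known distributions of release time, size and weight, we give a $(1+\epsilon)$-speed algorithm whose expected cost is $O(\epsilon^{-2}\log(2/\epsilon))$ times the expected optimum, for $0<\epsilon\le1$. Here a constant ratio is impossible without independence, without knowledge of the distributions, or without extra speed.

**Keywords** Online algorithms · Due dates · M/G/1 queue · Prophet inequalities

> "But I have promises to keep"
> Robert Frost

## 1 Introduction

Picture a machine shop that gives a firm delivery date with every order. Today it accepts a large routine order. A short quote pleases this customer, but it commits capacity that may be needed for urgent orders tomorrow. A long quote protects against those orders, which may never come. A shop that made no promises could simply work on whatever is most urgent. How much longer must lead times be because they are promised in advance?

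We use the model of Bansal, Chan and Pruhs [2]. Job $J_i$ has release time $r_i\ge0$, work $w_i>0$ and weight $c_i>0$, all revealed at time $r_i$. At that moment the algorithm fixes a due date $d_i$, and so a *lead time* $\ell_i=d_i-r_i$. The machine allows preemption and time-sharing. An algorithm is *reliable* if it meets every due date on every input. Its cost is $\mathrm{ALG}=\sum c_i\ell_i$.

An offline scheduler can quote exact completion times. The benchmark $\mathrm{OPT}$ is therefore the minimum total weighted flow time at unit speed, where a job's flow time runs from its release to its completion. The *density* of $J_i$ is $c_i/w_i$, and $k$ is the ratio of the largest density to the smallest.

In the worst case, promises are expensive. Even with unit weights, deterministic algorithms have ratio $\Omega(\sqrt k)$ at unit speed and $\Omega((\log k)/s)$ at speed $s$. The algorithm BIT achieves $O(\log k)$ at any fixed speed above 1 [2]. Much of the due date literature, however, concerns customers who arrive at random [7]. To our knowledge, it was not known whether the loss is bounded in that setting, even for Poisson arrivals with a known size distribution.

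**Stationary Arrivals** Section 2 treats the M/G/1 queue: Poisson arrivals with independent, identically distributed pairs $(w,c)$. We give a reliable deterministic unit-speed algorithm POOL that knows neither the arrival rate nor the distribution. If the load is below 1 and $\mathbb E[cw]<\infty$, its long-run cost is almost surely at most a universal constant times the optimum (Theorem 6). Without the moment condition, every schedule has infinite average cost. With unit weights, the mean quote is thus within a constant of the mean flow time of Shortest Remaining Processing Time in every stable M/G/1 queue, including those with infinite variance.

Our constant is large and has not been optimized. For a known distribution with $\mathbb E[w^2]<\infty$ and a light tail of low-density work, we use POOL as a subroutine to obtain a ratio tending to 1 as the load tends to 1 (Theorem 7).

**Arbitrary Independent Arrivals** Section 3 drops stationarity. As in prophet inequalities, each job is drawn independently from its own known distribution, so bursts and long overloads are allowed. Our reliable algorithm BOOK has expected cost $O(\epsilon^{-2}\log(2/\epsilon))\,\mathbb E[\mathrm{OPT}]$ at speed $1+\epsilon$ (Theorem 12). We make no claim about its running time.

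Each hypothesis is needed. Correlated arrivals force a ratio of $\Omega((\log k)/s)$ at speed $s$, even when their law is known and the load is low (Theorem 13). At unit speed, known independent arrivals force an unbounded ratio (Theorem 14). Finally, any fixed sequence is an independent input, so the lower bound of [2] applies if the distributions are hidden.

**Related Previous Work** Wein [15] studied weighted lead time in the multiclass M/G/1 queue under constraints on tardiness, and evaluated policies by simulation. Kapuscinski and Tayur [9] found an optimal reliable policy for a finite-horizon model with two classes. Plambeck [13] gave a near-optimal heavy-traffic policy for two classes with exponential service. It quotes the patient class in proportion to the queue, an idea that we use in Sect. 2.2.

Kaminsky and Lee [8] gave conditions under which reliable heuristics are asymptotically optimal for the sum of due dates. In a stable queue that sum is dominated by the release times, so a ratio for it does not give a ratio for lead times. Eden et al. [5] proved tight logarithmic worst-case bounds for total completion time when each job is assigned its slot on arrival.

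Several of our tools are borrowed. Running a priority rule beside guaranteed rates is the idea of BIT, and deriving delay bounds from guaranteed rates is standard in networking [12]. Lemma 1 is the fractional flow time bound [3], written as an integral of workloads as in [14]. BOOK rounds a plan that is feasible in expectation, in the manner of online contention resolution [6]. Lemma 9 is a stopping argument of the kind used for Carleson families in dyadic analysis [11]. The main new ingredient is a hierarchy of per-job reservations that are returned when a job finishes early.

## 2 Stationary Arrivals

In this section the system starts empty and jobs arrive in a Poisson process of rate $\lambda$. Their pairs $(w_i,c_i)$ are independent copies of $(w,c)$. We assume $\rho=\lambda\mathbb E[w]<1$ and $\mathbb E[cw]<\infty$. Let $\mathrm{ALG}(t)$ and $\mathrm{OPT}(t)$ be the costs for the jobs released by time $t$.

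The *rank* of $J_i$ is its inverse density $z_i=w_i/c_i$. With $Z=w/c$, define

$$\sigma(z)=1-\lambda\mathbb E[w;\,Z<z],\qquad \sigma^+(z)=1-\lambda\mathbb E[w;\,Z\le z],$$

$$V(z)=\lambda\mathbb E[w^2;\,Z\le z],\qquad W(z)=\frac{V(z)}{2\sigma^+(z)},\qquad \Phi=\int_0^\infty\frac{W(z)}{z^2}\,dz .$$

Since $\int_0^\infty V(z)z^{-2}dz=\lambda\mathbb E[cw]$, we have $0<\Phi<\infty$. The *load* of a set of ranks is the mean rate at which work of those ranks arrives. We use three standard facts [1, 4].

- **(Q1)** If $H(s,w,c)\ge0$ is predictable, meaning that it is determined by the input strictly before time $s$, then $\mathbb E\sum_iH(r_i,w_i,c_i)=\lambda\int_0^\infty\mathbb E\,H(s,w,c)\,ds$. On the right, $(w,c)$ is a fresh sample.
- **(Q2)** A server of speed $\mu$ that starts with work $a$ and receives compound Poisson input of load $\beta<\mu$ first empties after mean time $a/(\mu-\beta)$.
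- **(Q3)** A non-idling unit-speed server that receives only the jobs of rank at most $z$ has time-average unfinished work $W(z)$ almost surely.

**Lemma 1** *Almost surely $\liminf_{t\to\infty}\mathrm{OPT}(t)/t\ge\Phi$. Moreover,*

$$\Phi=\lambda\,\mathbb E\left[c\cdot\frac{w/2+W(Z)}{\sigma(Z)}\right].\tag{1}$$

*Proof* We have $c_i=w_i\int_{z_i}^\infty z^{-2}dz$. So at any time, in any schedule, the total weight of unfinished jobs is at least $\int_0^\infty U_z\,z^{-2}dz$, where $U_z$ is the unfinished work of rank at most $z$. This $U_z$ is at least the unfinished work of the server in (Q3). Integrate over $[0,t]$ and divide by $t$. By Fubini's theorem, almost surely (Q3) holds for almost every $z$, and Fatou's lemma gives the first claim.

For (1), apply the Stieltjes product rule to $V/2=W\sigma^+$. The left limit of $\sigma^+$ is $\sigma$, so $\sigma\,dW=dV/2-W\,d\sigma^+$. Now substitute into $\Phi=\int dW(z)/z$, using $dV=\lambda\mathbb E[w^2;Z\in dz]$ and $-d\sigma^+=\lambda\mathbb E[w;Z\in dz]$. □

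### 2.1 The Algorithm POOL and Its Analysis

BIT gives each density class a fixed rate and quotes the time that this rate would need. No choice of fixed rates gives a constant ratio. Take unit weights and $m$ classes, each of load $1/(2m)$. Rates $g_1,\dots,g_m$ summing to at most 1 cost at least $\sum_j1/(2mg_j)\ge m/2$ per unit time, while the optimum is $O(1)$.

POOL instead reserves a rate for each job. The unreserved capacity usually finishes the job well before its due date, and the reservation is then returned. When reservations are scarce, new jobs receive smaller ones. Low-priority jobs draw on small pools, so that they take little capacity from the jobs above them.

Formally, POOL has a *pool* for each $b\in\{1,\frac12,\frac14,\dots\}$, and each pool has *tiers* $1,2,\dots$. A *table* $\delta$ maps ranks to pools, and initially $\delta\equiv1$. Every unfinished job holds a *share* in $(0,1]$ in one tier. A tier is *full* if its shares total more than 69.

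**Setting Due Dates** When $J_i$ arrives, let $a_i$ be $w_i$ plus the unfinished work of earlier jobs of rank at most $z_i$. Let $b=\delta(z_i)$, and let $n$ be the lowest tier of pool $b$ that is not full. Then $J_i$ takes the share $y_i=w_i/a_i$ in this tier and is quoted

$$\ell_i=280\cdot2^n\,a_i/b .$$

**Processing Jobs** Each unfinished job $J_i$ runs at its *reserved rate* $w_i/\ell_i=y_ib/(280\cdot2^n)$. All remaining capacity goes to the unfinished job of least rank, with ties broken by order of arrival. A job gives up its share when it finishes.

**Updating the Table** Whenever the system becomes empty, say at time $t$, let $A_t(z)$ be the work of rank less than $z$ released so far. Put $\hat\sigma(z)=1-A_t(z)/(t+1)$, which is positive since $A_t(z)\le t$. If $\hat\sigma/4\le\delta\le\hat\sigma$ at every rank, the table is kept. Otherwise it is *reset*: each $\delta(z)$ becomes the power of two in $(\hat\sigma(z)/3,\,2\hat\sigma(z)/3]$.

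**Observation 1** *For every $x>0$, the reserved rates in pools $b\le x$ total at most $x/2$. Hence* POOL *is reliable at unit speed.*

*Proof* The shares in a tier never exceed 70. So tier $n$ of pool $b$ reserves at most $2^{-n}b/4$, and the pool at most $b/4$. The powers of two not exceeding $x$ sum to at most $2x$. Taking $x=1$ shows that all reservations can be honored, and a job's reserved rate alone finishes it on time. □

Call a table *accurate* if $\sigma/4\le\delta\le\sigma$ at every rank. Up to and including Lemma 4, we analyze POOL with a fixed accurate table.

**Observation 2** *Jobs of rank at least $z$ reserve a total rate of at most $\sigma(z)/2$. Jobs of rank greater than $z$ reserve at most $\sigma^+(z)/2$. The ranks mapped to pool $b$ have load at most $4b$.*

*Proof* We have $\delta(z')\le\sigma(z')$. This is at most $\sigma(z)$ when $z'\ge z$, and at most $\sigma^+(z)$ when $z'>z$, so Observation 1 gives the first two claims. If $\delta(z)=b$, then the ranks at least $z$ have load at most $\sigma(z)\le4b$. Taking the union of these nested sets gives the third. □

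Let $F_i$ be the flow time of $J_i$. Let $\mathcal H_i$ be the history up to and including its release.

**Lemma 2** $\mathbb E[y_iF_i\mid\mathcal H_i]\le2w_i/\delta(z_i)$.

*Proof* Consider the work counted in $a_i$, together with all later work of rank less than $z_i$. While $J_i$ is unfinished, the unreserved capacity goes to this work. Every other job has rank at least $z_i$. By Observation 2, this work is therefore processed at rate at least $1-\sigma(z_i)/2$, and it arrives with load $1-\sigma(z_i)$. By (Q2),

$$\mathbb E[F_i\mid\mathcal H_i]\le2a_i/\sigma(z_i)\le 2a_i/\delta(z_i).$$

Multiply by $y_i=w_i/a_i$. □

Fix a pool $b$. Let $T_n$ be the set of jobs ever placed in its tier $n$, and let $Y_n(s)$ be the total share in that tier at time $s$. Let $G_n(s)$ be 1 if tiers $1,\dots,n$ are all full and 0 otherwise, with $G_0\equiv1$. For $n\ge1$ we have $G_n\le Y_n/69$.

**Lemma 3** *For every $n\ge1$ and every predictable process $\xi\ge0$,*

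$$\mathbb E\sum_{i\in T_n}\xi(r_i)\,y_iF_i\le8\,\mathbb E\int_0^\infty\xi(s)G_{n-1}(s)\,ds .$$

*Proof* Membership of $J_i$ in $T_n$ is determined by $\mathcal H_i$. It requires $\delta(z_i)=b$ and $G_{n-1}(r_i-)=1$. By Lemma 2, the left side is at most

$$\frac2b\,\mathbb E\sum_{i:\,\delta(z_i)=b}\xi(r_i)\,G_{n-1}(r_i-)\,w_i .$$

Apply (Q1) and the load bound $4b$. □

A quote is proportional to a backlog times a tier factor, and the two are correlated. The backlog may have infinite variance, so we bound the product directly. Let $U_z(s)$ be the unfinished work of rank at most $z$ under POOL.

**Lemma 4** *For every rank $z$, every $t>0$ and every $n\ge0$,*

$$\mathbb E\int_0^tG_n\,ds\le4^{-n}t\qquad\text{and}\qquad\mathbb E\int_0^tU_zG_n\,ds\le4^{-n}\cdot4W(z)\,t .$$

*Proof* Let $p_n=\mathbb E\int_0^tG_n\,ds$. Lemma 3, with $\xi$ the indicator of $(0,t]$, gives

$$\mathbb E\int_0^tY_n\,ds\le8p_{n-1}.\tag{2}$$

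Thus $p_n\le\frac8{69}p_{n-1}$, which proves the first claim.

For the second, feed the jobs of rank at most $z$ to an auxiliary server of speed $1-\sigma^+(z)/2$ that always runs its newest job. By Observation 2, POOL works on these ranks at least this fast whenever $U_z>0$. Hence $U_z$ is at most the auxiliary server's unfinished work. Let $e_j$ be the time at which that server completes $J_j$. By (Q2),

$$\mathbb E[e_j-r_j\mid\mathcal H_j]=2w_j/\sigma^+(z).\tag{3}$$

For the rest of the proof, $j$ ranges over the jobs with $r_j\le t$ and $z_j\le z$. Define the predictable process

$$X(s)=\sum_jw_j\,\mathbf 1[r_j<s\le e_j],$$

and let $h_n=\mathbb E\int_0^\infty XG_n\,ds$. Since $U_z(s-)\le X(s)$ for $s\le t$, it suffices to bound $h_n$. By (3) and (Q1), $h_0=2V(z)t/\sigma^+(z)=4W(z)t$.

During $(r_j,e_j]$, tier $n$ contains two kinds of jobs. Those released no later than $J_j$, possibly including $J_j$ itself, have total share at most $Y_n(r_j-)+G_{n-1}(r_j-)$. A job $J_i$ released in $(r_j,e_j]$ holds its share for time $F_i$. Therefore

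$$\int_0^\infty XY_n\,ds\le\sum_jw_j(e_j-r_j)\bigl(Y_n(r_j-)+G_{n-1}(r_j-)\bigr)+\sum_{i\in T_n}X(r_i)\,y_iF_i .$$

By (3), (Q1) and (2), the first sum has expectation

$$4W(z)\,\mathbb E\int_0^t(Y_n+G_{n-1})\,ds\le4W(z)\cdot9p_{n-1}.$$

By Lemma 3, the second has expectation at most $8h_{n-1}$. By induction,

$$h_n\le\frac{9+8}{69}\cdot4^{-(n-1)}\cdot4W(z)t\le4^{-n}\cdot4W(z)t.\qquad\square$$

We now return to the algorithm with its changing table.

**Lemma 5** *Almost surely there are finitely many resets, and the final table is accurate.*

*Proof* POOL never idles while work remains, so the system empties at arbitrarily late times. By the strong law, $\hat\sigma\to\sigma$ at each rank, and the same holds for one-sided limits. Both functions are monotone, so the Glivenko–Cantelli argument makes the convergence uniform. Since $\sigma\ge1-\rho$, from some time on we have $0.9\sigma\le\hat\sigma\le1.1\sigma$ at every rank.

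A reset after that time produces $0.3\sigma<\delta<0.74\sigma$. Any table with $0.275\sigma\le\delta\le0.9\sigma$ passes all later tests, so there is at most one such reset. The final table passes every later test, and taking limits in the test shows that it is accurate. □

**Theorem 6** POOL *is reliable and uses unit speed. On every M/G/1 input with $\rho<1$ and $\mathbb E[cw]<\infty$, almost surely*

$$\limsup_{t\to\infty}\frac{\mathrm{ALG}(t)}t\le13440\,\Phi\le13440\,\liminf_{t\to\infty}\frac{\mathrm{OPT}(t)}t .$$

*Proof* First fix an accurate table. A job of work $w$ and rank $z$ arriving at time $s$ is quoted $280\cdot2^{N(s-)}(w+U_z(s-))/\delta(z)$, where $N$ is the lowest non-full tier of pool $\delta(z)$. Since $2^N=2+\sum_{n\ge1}2^nG_n$, Lemma 4 gives

$$\mathbb E\int_0^t2^N(w+U_z)\,ds\le3\bigl(w+4W(z)\bigr)t\le12\bigl(w/2+W(z)\bigr)t .$$

Using $1/\delta\le4/\sigma$, then (Q1) and (1), we obtain

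$$\mathbb E[\mathrm{ALG}(t)]\le280\cdot4\cdot12\,\Phi t=13440\,\Phi t .$$

With a fixed table, the system regenerates whenever it empties, and the cycles have finite mean length. By the renewal-reward theorem, $\mathrm{ALG}(t)/t$ converges almost surely to a constant in $[0,\infty]$. By Fatou's lemma, this constant is at most $13440\,\Phi$.

Now allow resets, counting time 0 as reset 0. Reset $m$ occurs at a stopping time at which the system is empty. On the event that it occurs and yields an accurate table, the bound just proved holds almost surely for the run that keeps this table forever. This is true simultaneously for all $m$. By Lemma 5, the actual run is one of these runs, and the finitely many earlier quotes do not affect the limit. Lemma 1 gives the second inequality. □

### 2.2 Heavy Traffic

Fix the law of $(w,c)$ and let $\lambda$ increase so that $\rho\to1$. Let $R(x)=\mathbb E[w;Z>x]/\mathbb E[w]$ be the fraction of work with rank above $x$. Call the law *light-tailed* if $\mathbb E[w^2]$ and $\mathbb E[cw]$ are finite and one of the following holds:

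- $Z$ is bounded;
- $R(\theta x)/R(x)\to0$ as $x\to\infty$, for every $\theta>1$.

Examples are finitely many weight classes with bounded sizes, and unit weights with exponential, Weibull or lognormal sizes.

**Theorem 7** *Fix a light-tailed law and $\gamma>0$. For every $\rho$ close enough to 1, there is a reliable deterministic unit-speed algorithm, depending on the law and on $\lambda$, with $\limsup_{t\to\infty}\mathrm{ALG}(t)/\mathrm{OPT}(t)\le1+\gamma$ almost surely.*

*Proof* Fix $\theta>1$ with $\theta^3<1+\gamma$. Asymptotic notation refers to $\rho\to1$ and may depend on $\theta$ and the law. Put $\Delta=1-\rho$ and $W^*=\lambda\mathbb E[w^2]/(2\Delta)$. Let $x_\rho$ be the essential supremum of $Z$ if this is finite, and $\inf\{x:R(x)\le\Delta\}$ otherwise. Put $y=x_\rho/\theta$. Then

$$R(y)/\Delta\to\infty,\qquad R(\theta x_\rho)/\Delta\to0,\qquad V(\theta x_\rho)/V(\infty)\to1.\tag{4}$$

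This is immediate for bounded $Z$. Otherwise it follows from the tail condition, since $x_\rho\to\infty$ and $R(x_\rho)\le\Delta<R(x_\rho/\sqrt\theta)$. As $\sigma^+=\Delta+\rho R$ and $W$ is nondecreasing,

$$\Phi\ge\frac{W(\theta x_\rho)}{\theta x_\rho}=(1-o(1))\frac{W^*}{\theta x_\rho}.\tag{5}$$

The algorithm sets aside the rate $g=\rho R(y)/\theta$ for the jobs of rank above $y$, and uses it to serve them in order of arrival. Such a job is quoted the total unfinished work, including its own, divided by $g$. The other jobs receive the quotes and service of a simulated copy of POOL of speed $1-g$. Unused capacity goes to any unfinished job. This algorithm is reliable and never idles while work remains.

Poisson arrivals see the time-average total work $W^*$. Jobs of rank above $y$ have $c<w/y$. By (4), their long-run cost per unit time is at most

$$\frac{\rho R(y)W^*+\lambda\mathbb E[w^2]}{yg}=(1+o(1))\,\frac{\theta^2W^*}{x_\rho}.$$

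By (5) and Lemma 1, it remains to show that the other jobs cost $o(W^*/x_\rho)$ per unit time. For $x\le y$ we have $\sigma^+(x)-g\ge(1-1/\theta)\rho R(x)$. After rescaling time, Theorem 6 bounds their cost per unit time by

$$13440\int_0^\infty\frac{V(x\wedge y)}{2(\sigma^+(x\wedge y)-g)}\,\frac{dx}{x^2}=O\left(\int_0^\infty\frac{V(x)}{R(x\wedge y)}\,\frac{dx}{x^2}\right).$$

If $Z$ is bounded, then $R(y)$ is a positive constant and this is $O(1)$.

Otherwise choose $x_0$ such that $R(x/2)\ge4R(x)$ for all $x\ge x_0$. The range $x\le x_0$ contributes $O(1)$, and the range $x\ge y$ contributes $O(1/(yR(y)))$. If $i\ge0$ and $2^{-i}y\ge x_0$, then $R\ge4^iR(y)$ on $[2^{-i-1}y,2^{-i}y]$, so this interval contributes $O(2^{-i}/(yR(y)))$. The choice of $x_0$ also gives $yR(y)\to0$. The total is therefore $O(1/(yR(y)))$, which is $o(W^*/x_\rho)$ by (4). □

## 3 Arbitrary Independent Arrivals

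The *type* of $J_i$ is $q_i=(r_i,w_i,c_i)$. An *independent input* $\omega$ is either of the following:

- finitely many independent jobs, each with its own distribution of type and each possibly absent;
- a Poisson process of types with finite mean measure.

The algorithm knows the law of $\omega$, and we assume $\mathbb E[\mathrm{OPT}]<\infty$. Jobs with equal release times are presented one at a time, in any order.

Let $\nu(B)$ be the expected number of jobs with type in $B$. We use independence only through two facts. Both follow directly for finitely many independent jobs. For Poisson processes they are the Mecke equation and the exponential formula [10].

- **(I1)** If $h(q,\omega)\ge0$ never decreases when jobs are added to $\omega$, then $\mathbb E\sum_ih(q_i,\omega\setminus J_i)\le\int\mathbb E\,h(q,\omega)\,\nu(dq)$.
- **(I2)** If $h(q)\ge0$, then $\mathbb E\exp\sum_ih(q_i)\le\exp\int(e^h-1)\,d\nu$.

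### 3.1 The Algorithm BOOK and Its Analysis

Without stationarity, jobs of many time scales can be arranged to overlap at the very moment when heavy jobs arrive. Reserving a constant rate for each job would then exhaust the capacity. BOOK reserves capacity only in a future window, by which time the job has probably finished. Within that window it avoids the times that are expected to be crowded.

Fix $0<\epsilon\le\frac12$. BOOK will use speed $1+7\epsilon$. We first describe what it computes in advance.

**Targets** Let $F_i^*$ be the flow time of $J_i$ in an optimal offline schedule. Let $\varphi(q)$ be the mean of $F^*_i$ for jobs of type $q$. Formally, $\varphi$ is the density of the measure $B\mapsto\mathbb E\sum_{i:q_i\in B}F_i^*$ with respect to $\nu$. We take a version with $w\le\varphi(q)<\infty$ for every type $q=(r,w,c)$. The *target* $\tau_i$ is the least integer power of two that is at least $\varphi(q_i)/\epsilon$. Thus

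$$w_i\le\epsilon\tau_i\qquad\text{and}\qquad\mathbb E\sum_ic_i\tau_i\le\frac2\epsilon\,\mathbb E[\mathrm{OPT}].\tag{6}$$

**Lemma 8** *For every interval $I$ and every $x>0$, the jobs released in $I$ with target at most $x$ have expected total work at most $(1+2\epsilon)(|I|+x)$.*

*Proof* Call this expected work $v$; it is finite by (6). Those of the jobs with $F_i^*\le\tau_i$ are all processed offline within an interval of length $|I|+x$. The others have expected work at most

$$\mathbb E\sum w_iF_i^*/\tau_i=\mathbb E\sum w_i\varphi(q_i)/\tau_i\le\epsilon v,$$

where the sums run over all the jobs in the statement. So $v\le(|I|+x)/(1-\epsilon)$. □

**Windows** Let $D$ be the least power of two that is at least $2^{11}\epsilon^{-1}\ln(2/\epsilon)$. Tier $n\ge1$ has capacity $\kappa_n=\epsilon2^{-n}$ and stretch $D_n=4^nD$. For a job $J_i$, let $L=D_n\tau_i$, and let $a$ be the integer with $r_i\in[aL,(a+1)L)$. Its *window* in tier $n$ is the dyadic interval $H_n(i)=[(a+2)L,(a+3)L)$. Then

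$$L<t-r_i<3L\qquad\text{for all }t\in H_n(i).\tag{7}$$

For a dyadic interval $H$, let $v_n(H)$ be the expected total work of all jobs with $H_n(i)=H$.

**Lemma 9** *For each $n$, there are sets $S_n(H)\subseteq H$, one for each dyadic interval $H$, such that $|S_n(H)|\ge|H|/2$ and, for every $t$,*

$$\sum_{H:\,t\in S_n(H)}\frac{v_n(H)}{|H|}\le16 .$$

*Proof* For $t\in H$, let $f_H(t)$ be the sum of $v_n(H')/|H'|$ over dyadic intervals $H'$ with $t\in H'\subseteq H$. Jobs whose windows lie in $H$ have targets at most $|H|$, and they are released within one interval of length $3|H|$. By Lemma 8,

$$\int_Hf_H=\sum_{H'\subseteq H}v_n(H')\le8|H| .$$

So $S_n(H)=\{t\in H:f_H(t)\le16\}$ has measure at least $|H|/2$.

Any finite family of intervals $H$ with $t\in S_n(H)$ is nested. Its contribution to the sum is at most $f_H(t)\le16$, where $H$ is its largest member. □

**Processing Jobs** BOOK time-shares two processors. The *main* processor has speed $1+6\epsilon$. A released job is *pending* until this processor alone has devoted $w_i$ units of work to it. The main processor always runs the pending job of least target, with ties broken by order of arrival. If that job is already finished, the time is wasted. The *reserve* processor has speed $\epsilon$ and carries out the reservations defined next. A job's reservation is cancelled when it stops being pending.

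**Setting Due Dates** When $J_i$ arrives, it tries the tiers in increasing order. In tier $n$, let $H=H_n(i)$. Call a time $t\in S_n(H)$ *free* if the rate currently reserved for time $t$ in this tier is at most $\kappa_n/2$. If the free times have measure less than $|H|/4$, the tier *refuses* $J_i$. Otherwise $J_i$ reserves the rate $4w_i/|H|$ at all free times, and its due date is the end of $H$.

**Observation 3** BOOK *is reliable at speed $1+7\epsilon$.*

*Proof* An empty tier never refuses, so every job is accepted. A new reservation has rate at most $4\epsilon/D_n\le\kappa_n/2$. Hence tier $n$ never exceeds $\kappa_n$, and $\sum_n\kappa_n=\epsilon$. A reservation supplies at least $w_i$ units of work by the due date, unless the job finishes first. □

Let $Q_x(s,L)$ be the work of the jobs with target at most $x$ released in $[s-L,s]$. Define the *excess*

$$M_x(s;\omega)=\sup_{L\ge0}\bigl(Q_x(s,L)-(1+5\epsilon)L\bigr).$$

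Adding jobs to $\omega$ never decreases it.

**Lemma 10** *Let $x$ be a power of two and $s$ a time.*

(a) *The jobs pending at $s$ with target at most $x$ have total original work at most $M_x(s;\omega)+x$.*

(b) *Each such job $J_j$ satisfies $\epsilon(s-r_j)\le M_x(s;\omega)$.*

(c) $\Pr[M_x(s;\omega)\ge ux]\le(1000/\epsilon)\,e^{-u}$ *for every $u$.*

*Proof* Consider only jobs with target at most $x$. Let $s-L$ be the latest time, not after $s$, by which the main processor has completed all such jobs released strictly earlier. It works on these jobs throughout $(s-L,s)$, so its remaining work on them is $U=Q_x(s,L)-(1+6\epsilon)L$. Hence $M_x(s;\omega)\ge U+\epsilon L$.

Every pending job was released at or after $s-L$, which proves (b). For each target value, at most one pending job has been started by the main processor. By (6), the started jobs have total work at most $2\epsilon x\le x$, which proves (a).

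For (c), note that $w_j/x\le\epsilon$, so $e^{w_j/x}-1\le(1+\epsilon)w_j/x$. By (I2) and Lemma 8,

$$\mathbb E\,e^{Q_x(s,L)/x}\le\exp\bigl((1+4\epsilon)(L/x+1)\bigr).$$

For $L\in[(m-1)x,mx]$, the expression in the supremum is at most $Q_x(s,mx)-(1+5\epsilon)(m-1)x$. Therefore

$$\mathbb E\,e^{M_x(s;\omega)/x}\le\sum_{m\ge1}e^{(1+4\epsilon)(m+1)-(1+5\epsilon)(m-1)}=\frac{e^{2+8\epsilon}}{1-e^{-\epsilon}}\le\frac{1000}\epsilon .$$

Apply Markov's inequality. □

**Lemma 11** *For every $n\ge1$,*

$$\mathbb E\sum_ic_i\tau_i\,\mathbf 1[\text{tier }n\text{ refuses }J_i]\le8^{-n}\,\mathbb E\sum_ic_i\tau_i .$$

*Proof* Consider a job $J_i$ with release time $s$, target $x$, and window $H$ of length $L=D_nx$. Write $\omega'=\omega\setminus J_i$. The main processor's schedule before time $s$ is the same on $\omega$ and $\omega'$, so Lemma 10(a) and (b) apply to the other jobs with $\omega'$ in place of $\omega$.

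Let $J_j$ be another pending job, and let $L_j=D_n\tau_j$. It reserves at most $4w_j/L_j$ in tier $n$, and only at times in $S_n(H_n(j))$. Call it *young* if $s-r_j<L_j/2$, and *old* otherwise.

Suppose a young job $J_j$ has a reservation at some $t\in H$. By (7),

$$L_j<t-r_j<3L+L_j/2\qquad\text{and}\qquad L<t-s\le t-r_j<3L_j .$$

As these lengths are powers of two, $L/2\le L_j\le4L$. By Lemma 10(a), the young jobs together reserve at most $8(M_{4x}(s;\omega')+4x)/L$ at any time in $H$.

If $J_j$ is old, Lemma 10(b) gives $M_{\tau_j}(s;\omega')\ge\epsilon L_j/2$. Deleting $J_j$ lowers the excess by at most $w_j\le\epsilon L_j/4$. So at time $t$ the old jobs reserve at most

$$\Psi_t(\omega')=\sum_{J_j\in\omega'}\frac{4w_j}{L_j}\,\mathbf 1\bigl[t\in S_n(H_n(j))\bigr]\,\mathbf 1\bigl[M_{\tau_j}(s;\omega'\setminus J_j)\ge\epsilon L_j/4\bigr].$$

If tier $n$ refuses $J_i$, then more than $\kappa_n/2$ is reserved on a subset of $H$ of measure at least $L/4$. Either our bound for the young jobs exceeds $\kappa_n/4$, or $\Psi_t(\omega')>\kappa_n/4$ on this subset. Thus

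$$M_{4x}(s;\omega')+4x\ge\frac{\kappa_nL}{32}\qquad\text{or}\qquad\int_H\Psi_t(\omega')\,dt\ge\frac{\kappa_nL}{16}.\tag{8}$$

Both conditions are preserved when jobs are added to $\omega'$. By (I1), it suffices to show that for each fixed type of $J_i$, condition (8) has probability at most $8^{-n}$ when $\omega'$ is replaced by $\omega$.

By Lemma 10(c), the first condition has probability at most $(1000e/\epsilon)\exp(-\epsilon D2^n/128)$. For the second, (I1), Lemma 10(c) and Lemma 9 give

$$\mathbb E\,\Psi_t(\omega)\le\frac{1000}\epsilon\,e^{-\epsilon D_n/4}\sum_{H':\,t\in S_n(H')}\frac{4v_n(H')}{|H'|}\le\frac{64000}\epsilon\,e^{-\epsilon D_n/4}.$$

By Markov's inequality, the second condition has probability at most $2^{20+n}\epsilon^{-2}e^{-\epsilon D_n/4}$. By the choice of $D$, both exponentials are at most $(\epsilon/2)^{32n}\le\epsilon^24^{-30n}$. The two probabilities therefore sum to at most $2^{21+n}4^{-30n}\le8^{-n}$. □

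**Theorem 12** *Let $0<\epsilon\le\frac12$. For every independent input with known law and finite expected optimum,* BOOK *is reliable, uses speed $1+7\epsilon$, and satisfies*

$$\mathbb E[\mathrm{ALG}]=O\bigl(\epsilon^{-2}\log(2/\epsilon)\bigr)\cdot\mathbb E[\mathrm{OPT}],$$

*where the implied constant is absolute.*

*Proof* By (7), a job accepted in tier $N$ has $\ell_i\le3D\,4^N\tau_i$. Also,

$$4^N\le4+\sum_{n\ge1}4^{n+1}\,\mathbf 1[\text{tier }n\text{ refuses }J_i].$$

By Lemma 11 and (6),

$$\mathbb E[\mathrm{ALG}]\le24D\,\mathbb E\sum_ic_i\tau_i\le\frac{48D}\epsilon\,\mathbb E[\mathrm{OPT}].\qquad\square$$

### 3.2 Lower Bounds

Both bounds below hold for randomized algorithms that know the law of the input. The first shows that independence between small clusters of jobs is not enough. It is a distributional form of the construction in [2, Theorem 4].

**Theorem 13** *Let $m\ge1$ be an integer and let $s\ge1$. There is a distribution of clusters of unit-weight jobs, with $k\le2^{m-1}$, that has the following property. If independent clusters start at the points of a Poisson process of rate $1/8$ on any interval $[0,t]$, then the load is at most $1/4$, and every reliable $s$-speed algorithm has $\mathbb E[\mathrm{ALG}]\ge\frac m{20s}\,\mathbb E[\mathrm{OPT}]$.*

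*Proof* A cluster has a depth $K\in\{1,\dots,m\}$ with $\Pr[K\ge i]=2^{1-i}$. If it starts at time $r$, then for each $i\le K$ its $i$th *wave* is released at time $r+(i-1)/(4s)$. This wave has $2^{i-1}$ jobs, each of work $2^{1-i}$. A cluster thus has total work $K$ and contains $m$ jobs on average. Note that $\mathbb E[K]\le2$ and $\mathbb E[K^2]\le6$.

Fix one cluster's start time $r$, all other clusters, and the algorithm's random bits. Let $\ell_j$ and $d_j$ be the lead times and due dates given to this cluster when $K=m$. Wave $i$ receives these same quotes whenever $K\ge i$, and the probability of this event equals the work of each of its jobs. The cluster's expected cost is therefore $\sum_jw_j\ell_j$.

When $K=m$, at least $m-su$ of the cluster's work is unfinished at time $r+u$. Hence $\sum_jw_j(d_j-r)\ge m^2/(2s)$. Subtracting $\sum_jw_j(r_j-r)\le m^2/(4s)$ shows that the expected cost is at least $m^2/(4s)$.

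Offline, schedule each cluster as if it were alone, giving later waves priority. This takes time $K$ and costs at most $\sum_{i\le K}2^{i-1}(K-i+1)\le2^{K+1}$, which has mean $2m+2$. Now shift these schedules so that the clusters run in order of arrival. A cluster's shift is independent of its depth, and by the Pollaczek–Khinchine formula its mean is at most $1/2$. The expected cost per cluster is at most $2m+2+m/2\le5m$. □

The second bound uses a stream of small jobs, as in [2, Theorem 5]. Only one job is random.

**Theorem 14** *For every integer $T\ge2$, there is an independent input with $\mathbb E[\mathrm{OPT}]=O(1)$ on which every reliable unit-speed algorithm has $\mathbb E[\mathrm{ALG}]\ge T-\frac12$.*

*Proof* Job $J_1$ has type $(0,1,1)$. Job $J_2$ has type $(\frac12,\frac12,T)$ and is present with probability $1/T$. Let $\eta=1/(2T^2)$. At each time $1,1+\eta,\dots,2T+1-\eta$, a stream job of work $\eta$ and weight $1/T$ is released.

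Offline, run $J_2$ and the stream jobs as soon as they arrive. The cost is 3 if $J_2$ is absent and $O(T)$ otherwise, so $\mathbb E[\mathrm{OPT}]=O(1)$.

Fix the algorithm's random bits. If $d_1>T$, its cost exceeds $T$. Suppose instead that $d_1\le T$ and that $J_2$ arrives. If $d_2>T$, the cost is at least $T(T-\frac12)$. Otherwise both jobs finish by time $T$. At least $u+\frac12$ work is released by each time $u\in[T,2T]$, so at least $T^2$ stream jobs are unfinished throughout that interval. The cost is then at least $T^2$. Multiplying by the probability $1/T$ completes the proof. □

## 4 Conclusions

The logarithmic cost of promising due dates in advance survives when the input has a known but correlated law. It becomes a constant for known independent arrivals with slightly more speed. In the M/G/1 queue it becomes a constant in the long run with neither extra speed nor prior knowledge.

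The best constant in Theorem 6 remains open, and we expect it to be far smaller than ours. It would also be useful to know whether a few sample inputs can replace the known law in Theorem 12, and whether reservations of this kind work when each order must pass through several machines.

## References

1. Asmussen, S.: Applied Probability and Queues, 2nd edn. Springer, New York (2003)
2. Bansal, N., Chan, H.-L., Pruhs, K.: Competitive algorithms for due date scheduling. Algorithmica **59**, 569–582 (2011)
3. Becchetti, L., Leonardi, S., Marchetti-Spaccamela, A., Pruhs, K.: Online weighted flow time and deadline scheduling. J. Discrete Algorithms **4**(3), 339–352 (2006)
4. Brémaud, P.: Point Processes and Queues: Martingale Dynamics. Springer, New York (1981)
5. Eden, A., Feldman, M., Fiat, A., Taub, T.: Prompt scheduling for selfish agents. arXiv:1804.03244 (2018)
6. Feldman, M., Svensson, O., Zenklusen, R.: Online contention resolution schemes. In: ACM-SIAM Symposium on Discrete Algorithms (2016)
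7. Kaminsky, P., Hochbaum, D.: Due date quotation models and algorithms. In: Leung, J.Y.-T. (ed.) Handbook of Scheduling. CRC Press, Boca Raton (2004)
8. Kaminsky, P., Lee, Z.-H.: Effective on-line algorithms for reliable due date quotation and large-scale scheduling. J. Sched. **11**, 187–204 (2008)
9. Kapuscinski, R., Tayur, S.: Reliable due-date setting in a capacitated MTO system with two customer classes. Oper. Res. **55**(1), 56–74 (2007)
10. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)
11. Lerner, A.K., Nazarov, F.: Intuitive dyadic calculus: the basics. Expo. Math. **37**(3), 225–265 (2019)
12. Parekh, A.K., Gallager, R.G.: A generalized processor sharing approach to flow control in integrated services networks: the single-node case. IEEE/ACM Trans. Netw. **1**(3), 344–357 (1993)
13. Plambeck, E.L.: Optimal leadtime differentiation via diffusion approximations. Oper. Res. **52**(2), 213–228 (2004)
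14. Scully, Z., Grosof, I., Harchol-Balter, M.: The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. Proc. ACM Meas. Anal. Comput. Syst. **4**(3) (2020)
15. Wein, L.M.: Due-date setting and priority sequencing in a multiclass M/G/1 queue. Manag. Sci. **37**(7), 834–850 (1991)
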